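\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}[section]
\newtheorem{lem}[Th]{Lemma}
\numberwithin{equation}{section}
\newcommand{\wt}{\widetilde}
\newcommand{\wtX}{\widetilde{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vfi}{\varphi}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\convas}{\xrightarrow{\mathrm{a.s.}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title[Counting eigenvalues in a spectral gap]{Which eigenvalues does a low-rank signal push into a spectral gap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a low-rank signal is added to noise whose spectrum fills several intervals, which eigenvalues enter the gaps, and where do they settle? Nadakuditi's eigen-gap phase transition theorem gives the answer for unitarily invariant noise.

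We prove this theorem from Sylvester's law of inertia and one fourth-moment bound. Eliminating a block matrix in two ways gives the exact number of eigenvalues above any point of a gap. This number determines both the index and the limit of every outlier. There is no determinant equation to solve, no curve of eigenvalues to follow, and no special case for repeated, negative or critical signal strengths.

The same count works for singular values. We also prove the accompanying theorems on eigenvectors and singular vectors, and remove the rank-one restriction from those about uninformative components.
\end{abstract}

\maketitle

\section{Introduction}

Let an $n\times n$ Hermitian data matrix be the sum of noise and a signal of fixed rank $r$:
\begin{equation}\label{eq:model}
\wtX=X+\sum_{i=1}^r\theta_iu_iu_i^*=X+U\Theta U^*.
\end{equation}
Here $\Theta=\diag(\theta_1,\dots,\theta_r)$, the columns $u_i$ of $U$ are orthonormal, and the law of $X$ is invariant under unitary conjugation. Suppose that the eigenvalue distribution of $X$ tends to a measure $\mu$ carried by several intervals, and let
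\[
G(x)=\int\frac{d\mu(t)}{x-t},\qquad x\notin\supp\mu .
\]
Take a gap $(b,a)$ of the support, with $k$ eigenvalues of $X$ above it. We ask:
\begin{center}
What is the limit of the $(k+i)$-th largest eigenvalue of $\wtX$?
\end{center}

The main theorem of Nadakuditi \cite[Section 5.1]{N} answers this question. For $\theta_i>0$ the limit is the solution of $G(x)=1/\theta_i$ in the gap, if there is one. It is $b$ if the signal is too weak, and $a$ if the signal is strong enough to push the eigenvalue across the gap. This extends the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP} to the middle of the spectrum, and it explains why middle components of a data matrix can be informative when the principal ones are not.

\subsection{Motivation and summary of findings}

The proof in \cite{N} refers to the method of Benaych-Georges and Nadakuditi \cite{BN1,BN2}. That method writes the outliers as zeros of a determinant, proves uniform convergence in the spectral parameter, and applies a continuity lemma for the zeros. Repeated $\theta_i$ need a further approximation. Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF} locate outliers in gaps for much more general models by free subordination, and Noiry \cite{No} studies outliers through the spectral measure in the direction of a spike.

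The simplest earlier argument we know, and the closest to ours, is that of Huang \cite[Theorem 2.1]{Hu}. Starting from the determinant equation, he shows that the $r$ eigenvalues of $\Theta^{-1}-U^*(x-X)^{-1}U$ are monotone in $x$. He follows them down from $x=+\infty$ and matches their zeros with the outliers. An exponential concentration bound then determines their signs at two points. Shmalo \cite{Sh} adapts this inertia count to singular values above the top edge. Both authors allow the rank to grow, which we do not. The idea of locating outliers from the signs of the eigenvalues of this small matrix is therefore not new here.

A count that starts at $+\infty$ stops at the first interval of the spectrum. Inside a middle gap these methods still locate the outliers \cite[Remark 2.11]{BN1}, \cite[Remark 2.6]{Hu}, but another argument is needed to find how many eigenvalues have crossed the gap. The theorem of \cite{N} depends on that number, since it specifies indices. For a related Gaussian model, Chapon, Couillet, Hachem and Mestre \cite[after Theorem 2.3]{CCHM} leave the indices open and suggest exact separation techniques, such as those of \cite{CDF}.

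We use instead an identity that holds at each single point $x$, wherever it lies in the spectrum's complement. It is a case of Haynsworth's inertia formula \cite{Ha}, and counts of this kind are classical in the numerical analysis of low-rank updates \cite{AG,BF}. Our contribution is to show how little else is needed. In summary:
\begin{itemize}
\item One block elimination replaces the determinant equation, the monotonicity argument and the matching of zeros. It also gives the indices.
\item The only probability estimate is the fourth moment of a sum of independent variables.
\item All gaps, signs, multiplicities and critical values are treated at once.
\item Eigenvectors at an edge where $G'$ diverges are uninformative for every rank $r$, and not only for $r=1$.
\end{itemize}

Section \ref{sec:algebra} contains the linear algebra and Section \ref{sec:prob} the probability. Section \ref{sec:main} states and proves the six theorems. \emph{The whole proof of the main theorem consists of Lemma \ref{lem:count}, Lemma \ref{lem:iso} and the proof of Theorem \ref{th:values}.} The thresholds displayed in \cite[Section 5]{N} need a correction when the transforms take negative values in a gap. Section \ref{sec:models} gives examples and compares the statements.

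\section{The eigenvalues and eigenvectors of a low-rank update}\label{sec:algebra}

Matrices are either all real or all complex; in the real case, ``unitary'' means orthogonal. For a Hermitian matrix $A$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues and $\nu(A)$ the number of negative ones. Then $N_A(x)=\nu(x-A)$ is the number of eigenvalues greater than $x$, and
\[
\lambda_p(A)>x\iff N_A(x)\ge p .
\]
In this section $\wt H=H+WTW^*$, where $H$ is Hermitian and $T$ is an invertible Hermitian $d\times d$ matrix. The model \eqref{eq:model} is the case $(H,W,T)=(X,U,\Theta)$.

\subsection{Eigenvalues}

\begin{lem}[Counting identity]\label{lem:count}
If $x\in\R$ is not an eigenvalue of $H$, then
\[
N_{\wt H}(x)=N_H(x)+\nu\bigl(T^{-1}-W^*(x-H)^{-1}W\bigr)-\nu(T^{-1}).
\]
Consequently $|N_{\wt H}(x)-N_H(x)|\le d$ for every real $x$.
\end{lem}

\begin{proof}
Clear the off-diagonal blocks of $\left[\begin{smallmatrix}x-H&W\\W^*&T^{-1}\end{smallmatrix}\right]$ by row operations and the matching column operations. Depending on which diagonal block is the pivot, we obtain the congruent matrix
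\[
\begin{bmatrix}x-H&0\\0&T^{-1}-W^*(x-H)^{-1}W\end{bmatrix}
\qquad\text{or}\qquad
\begin{bmatrix}x-\wt H&0\\0&T^{-1}\end{bmatrix}.
\]
Congruent matrices have the same number of negative eigenvalues (Sylvester's law of inertia). This is the identity. The bound extends to all $x$ by right-continuity.
\end{proof}

\subsection{Eigenvectors}

Let $\wt Hw=zw$ and put $y=TW^*w$, so that $(z-H)w=Wy$. If $z$ is not an eigenvalue of $H$, then $w=(z-H)^{-1}Wy$. As in \cite{BN1,Hu}, this gives
\begin{equation}\label{eq:vec}
W^*w=W^*(z-H)^{-1}Wy,\qquad \|w\|^2=y^*W^*(z-H)^{-2}Wy .
\end{equation}

Near the spectrum of $H$ we smooth the second relation with a Poisson kernel, a standard device in delocalization proofs (see for example \cite{BKYY}). For $e\in\R$ and $\varepsilon>0$, put $h(t)=1/((e-t)^2+\varepsilon^2)$. If $|z-e|\le\varepsilon$, then $(z-t)^2h(t)\le2$ for all $t$. Hence
\begin{equation}\label{eq:smooth}
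y^*W^*h(H)Wy=w^*(z-H)^2h(H)w\le2\|w\|^2,
\end{equation}
whether or not $z$ is an eigenvalue of $H$.

\section{When the noise acts as a scalar on the signal subspace}\label{sec:prob}

The limits in this section are well known; in \cite{BN1,BN2} they come from concentration of measure. We derive them by Cantelli's fourth-moment proof of the strong law. Write $C_0$ for the real continuous functions on $\R$ that vanish at infinity. The dependence of matrices on $n$ is suppressed.

\subsection{Asymptotic analysis: Hermitian noise}

\begin{lem}\label{lem:iso}
Let $X$ be an $n\times n$ Hermitian random matrix, invariant in law under unitary conjugation, whose empirical eigenvalue distribution converges weakly to $\mu$ almost surely. Let $U$ be a deterministic $n\times r$ matrix with orthonormal columns. Then, almost surely,
\[
U^*f(X)U\longrightarrow\Bigl(\int f\,d\mu\Bigr)I_r\qquad\text{for every }f\in C_0 .
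\]
\end{lem}

\begin{proof}
Fix $f$ and a deterministic unit vector $u$ for each $n$. The eigenvalues $d_l$ of $A=f(X)-\frac1n\tr f(X)\,I$ satisfy $\sum_l d_l=0$ and $|d_l|\le2\|f\|_\infty$. Let $\gamma$ be a standard Gaussian vector independent of $X$, with $\mathbb E|\gamma_l|^2=1$. Then $\xi=\gamma/\|\gamma\|$ is uniform on the sphere and independent of $\|\gamma\|$. By invariance, $u^*Au$ has the law of $\sum_ld_l|\xi_l|^2$. Since $\mathbb E\|\gamma\|^8\ge n^4$,
\[
n^4\,\mathbb E(u^*Au)^4\le\mathbb E\Bigl(\sum_ld_l|\gamma_l|^2\Bigr)^4
=\mathbb E\Bigl(\sum_ld_l(|\gamma_l|^2-1)\Bigr)^4=O(n^2).
\]
The last bound holds because, given $X$, the summands are independent and centered, so at most $3n^2$ terms of the expansion have nonzero mean. Thus $\sum_n(u^*Au)^4$ has finite expectation, and $u^*f(X)u\to\int f\,d\mu$ almost surely. Polarization gives the matrix limit. It holds for all $f$ at once because $C_0$ is separable and both sides are $1$-Lipschitz in $f$.
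\end{proof}

Suppose that a fixed neighborhood of $x$ misses $\supp\mu$ and, for large $n$, the spectrum of $X$. Changing $(x-t)^{-1}$ and $(x-t)^{-2}$ inside this neighborhood makes them elements of $C_0$. So the lemma gives
\begin{equation}\label{eq:res}
U^*(x-X)^{-1}U\to G(x)I_r,\qquad U^*(x-X)^{-2}U\to-G'(x)I_r .
\end{equation}

\subsection{Asymptotic analysis: rectangular noise}

Now let $X$ be $n\times m$, with $n\le m$ and $n/m\to c\in[0,1]$. Assume that its empirical singular value distribution converges weakly to $\mu$ almost surely. Let $U$ and $V$ be $n\times r$ and $m\times r$, with orthonormal columns $u_i$ and $v_i$. We assume that $X,U,V$ are independent and that:
\begin{itemize}
\item the law of $X$ is invariant under left unitary multiplication, or $U$ is uniformly distributed;
\item the law of $X$ is invariant under right unitary multiplication, or $V$ is uniformly distributed.
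\end{itemize}
Put $\wt\mu=c\mu+(1-c)\delta_0$ and $f^{\ev}(t)=\frac12(f(t)+f(-t))$, and let
\begin{equation}\label{eq:dilation}
H=\begin{bmatrix}0&X\\X^*&0\end{bmatrix},\qquad
W=\begin{bmatrix}U&0\\0&V\end{bmatrix}.
\end{equation}

\begin{lem}\label{lem:isorect}
Almost surely, for every $f\in C_0$,
\[
W^*f(H)W\longrightarrow\diag\Bigl(\Bigl(\int f^{\ev}d\mu\Bigr)I_r,\ \Bigl(\int f^{\ev}d\wt\mu\Bigr)I_r\Bigr).
\]
\end{lem}

\begin{proof}
Multiplying $X$ on either side by an independent Haar unitary does not change the joint law of $W^*f(H)W$ and the singular values of $X$, because the unitary can be absorbed by $X$ or by the frame on that side. So in estimating moments we may take $X$ invariant on both sides, and condition on $U$ and $V$.

The diagonal blocks of $f(H)$ are $f^{\ev}(\sqrt{XX^*})$ and $f^{\ev}(\sqrt{X^*X})$. The estimate in Lemma \ref{lem:iso} applies to both, since $m\ge n$. Let $B$ be the upper right block. Replacing $X$ by $QX$, with $Q$ unitary, replaces $B$ by $QB$. Hence $u_i^*Bv_l$ has the law of $\xi^*Bv_l$, with $\xi=\gamma/\|\gamma\|$ as before, and
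\[
n^2\,\mathbb E|\xi^*Bv_l|^4\le\mathbb E|\gamma^*Bv_l|^4\le3\|f\|_\infty^4 .
\]
Thus $U^*BV\to0$ almost surely. Separability again gives all $f$ at once.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Eigenvalues and eigenvectors}\label{sec:herm}

The hypotheses are those of \cite[Section 5.1]{N}. Let $X$ and $U$ be as in Lemma \ref{lem:iso}, and let $\wtX$ be given by \eqref{eq:model} with fixed nonzero reals $\theta_1\ge\dots\ge\theta_r$. The support of $\mu$ is the union of intervals $[a_j,b_j]$, where $a_\ell<b_\ell<\dots<a_1<b_1$. Put $c_0=0$ and $c_j=\mu([a_j,\infty))$, and assume that
\begin{equation}\label{eq:edges}
\lambda_{\lceil nc_{j-1}\rceil+1}(X)\convas b_j,\qquad
\lambda_{\lceil nc_j\rceil}(X)\convas a_j\qquad(1\le j\le\ell).
\end{equation}
We work on the event of probability one where these limits, the weak convergence to $\mu$ and Lemma \ref{lem:iso} all hold. The proofs below are deterministic.

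\subsubsection{Notation}
Fix $j\in\{1,\dots,\ell\}$ and set
\[
b=b_j,\qquad a=a_{j-1},\qquad k=\lceil nc_{j-1}\rceil,
\]
with $a_0=+\infty$. On $(b,a)$ the function $G$ is continuous and strictly decreasing. Its limits $G(b^+)$ and $G(a^-)$ may be infinite. Let $s$ be the number of positive $\theta_i$, and list the reciprocals $1/\theta_i$ as
\begin{equation}\label{eq:tau}
\tau_{s-r+1}\le\dots\le\tau_0<0<\tau_1\le\dots\le\tau_s .
\end{equation}
Thus $\tau_i=1/\theta_i$ for $1\le i\le s$. Put $\tau_q=+\infty$ for $q>s$ and $\tau_q=-\infty$ for $q\le s-r$. Below, $q$ is any fixed integer, with $q\ge1$ if $j=1$. The indices treated in \cite{N} are $1\le q\le r$.

\begin{Th}[Eigen-gap phase transition]\label{th:values}
As $n\to\infty$,
\begin{equation}\label{eq:rho}
\lambda_{k+q}(\wtX)\convas\rho_q:=
\begin{cases}
G^{-1}(\tau_q)&\text{if }G(a^-)<\tau_q<G(b^+),\\
b&\text{if }\tau_q\ge G(b^+),\\
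a&\text{if }\tau_q\le G(a^-),
\end{cases}
\end{equation}
where the inverse is taken on $(b,a)$.
\end{Th}

\begin{proof}
It suffices to show, for all but finitely many real $x$, that for large $n$
\begin{equation}\label{eq:goal}
N_{\wtX}(x)\ge k+q\iff x<\rho_q .
\end{equation}

Let $x\in(b,a)$, with $G(x)$ different from every $1/\theta_i$. By \eqref{eq:edges}, for large $n$ we have $N_X(x)=k$ and the spectrum of $X$ misses a fixed neighborhood of $x$. By \eqref{eq:res}, the matrix $\Theta^{-1}-U^*(x-X)^{-1}U$ tends to the invertible diagonal matrix $\Theta^{-1}-G(x)I_r$. The two therefore have the same number of negative eigenvalues for large $n$, and Lemma \ref{lem:count} gives
\begin{equation}\label{eq:count}
\begin{aligned}
N_{\wtX}(x)&=k+\#\{i:1/\theta_i<G(x)\}-(r-s)\\
&=k+\max\{p:\tau_p<G(x)\}.
\end{aligned}
\end{equation}
This is at least $k+q$ exactly when $\tau_q<G(x)$, that is, when $x<\rho_q$.

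Let $x<b$, and choose $x'\in(b,a)$. Since $\mu((x,x'))>0$, the number of eigenvalues of $X$ in $(x,x')$ tends to infinity, so $N_X(x)-k\to+\infty$. In the same way, $N_X(x)-k\to-\infty$ if $x>a$. As $|N_{\wtX}-N_X|\le r$ and $b\le\rho_q\le a$, \eqref{eq:goal} holds in both cases.
\end{proof}

\begin{Th}[Informative eigenvectors]\label{th:vectors}
Suppose that $\rho=\rho_q$ lies in $(b,a)$, and put $\theta=1/\tau_q$. Let $\wt u$ be a unit eigenvector of $\wtX$ for $\lambda_{k+q}(\wtX)$. Then
\[
\sum_{i:\,\theta_i=\theta}|u_i^*\wt u|^2\convas\frac{-1}{\theta^2G'(\rho)},
\qquad
\sum_{i:\,\theta_i\ne\theta}|u_i^*\wt u|^2\convas0 .
\]
\end{Th}

\begin{proof}
Put $\alpha=U^*\wt u$, so that $\|\alpha\|\le1$. The eigenvalue $z$ tends to $\rho$, which stays away from the spectrum of $X$. Hence $\|(z-X)^{-p}-(\rho-X)^{-p}\|\to0$ for $p=1,2$. By \eqref{eq:res} and $G(\rho)=1/\theta$, the relations \eqref{eq:vec} become
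\[
\alpha=\theta^{-1}\Theta\alpha+o(1),\qquad 1=-G'(\rho)\|\Theta\alpha\|^2+o(1).
\]
The first shows that $\alpha_i\to0$ when $\theta_i\ne\theta$. The second then gives the remaining limit.
\end{proof}

For $e\in\R$ define
\[
J(e)=\int\frac{d\mu(t)}{(e-t)^2}\in(0,\infty].
\]

\begin{Th}[Uninformative eigenvectors]\label{th:null}
Almost surely the following holds, for any rank $r$. If $\wt u$ are unit eigenvectors of $\wtX$ whose eigenvalues converge along a subsequence to a point $e$ with $J(e)=\infty$, then $U^*\wt u\to0$ along that subsequence.

In particular, $U^*\wt u\convas0$ for the eigenvectors of $\lambda_{k+q}(\wtX)$ if $\rho_q=b$ and $G'(b^+)=-\infty$, or if $\rho_q=a$ and $G'(a^-)=-\infty$.
\end{Th}

\begin{proof}
By \eqref{eq:smooth} and Lemma \ref{lem:iso}, for every $\varepsilon>0$,
\[
\limsup\|\Theta U^*\wt u\|^2\int\frac{d\mu(t)}{(e-t)^2+\varepsilon^2}\le2 .
\]
As $\varepsilon\downarrow0$ the integral increases to $J(e)=\infty$. This proves the first claim.

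Now let $e$ be a finite end of the gap. For $x\in(b,a)$ close to $e$, the point of $\supp\mu$ nearest to $x$ is $e$. Then $|e-t|\le2|x-t|$ on the support, and
\begin{equation}\label{eq:J}
-G'(x)=J(x)\le4J(e).
\end{equation}
So $J(e)=\infty$ if $G'$ diverges at $e$.
\end{proof}

\subsection{Singular values and singular vectors}

Let $X,U,V$ be as in Lemma \ref{lem:isorect}, and let
\[
\wtX=X+U\Theta V^*,\qquad\theta_1\ge\dots\ge\theta_r>0 .
\]
We keep the hypotheses on $\mu$ and the notation $b,a,k,J$ of Section \ref{sec:herm}, with the singular values $\sigma_p(X)$ in place of $\lambda_p(X)$ in \eqref{eq:edges}. Note that $b>0$. With $H$ and $W$ as in \eqref{eq:dilation},
\[
\wt H:=\begin{bmatrix}0&\wtX\\\wtX^*&0\end{bmatrix}=H+WTW^*,
\qquad T=\begin{bmatrix}0&\Theta\\\Theta&0\end{bmatrix},
\]
and $\lambda_p(\wt H)=\sigma_p(\wtX)$ for $p\le n$. The eigenvalues of $T$ are $\pm\theta_i$, and we list their reciprocals as in \eqref{eq:tau}. That is, $\tau_i=1/\theta_i$ for $1\le i\le r$, $\tau_i=+\infty$ for $i>r$, and $\tau_{1-i}=-\tau_i$.

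For $x\in(b,a)$ put
\[
\vfi(x)=\int\frac{x\,d\mu(t)}{x^2-t^2},\qquad
\wt\vfi(x)=c\,\vfi(x)+\frac{1-c}{x},\qquad D(x)=\vfi(x)\wt\vfi(x).
\]
The functions $\vfi$ and $\wt\vfi$ are the Cauchy transforms of the symmetrizations of $\mu$ and $\wt\mu$, so their derivatives are negative. Just as for \eqref{eq:res}, Lemma \ref{lem:isorect} gives
\begin{equation}\label{eq:resrect}
\begin{aligned}
W^*(x-H)^{-1}W&\to\diag\bigl(\vfi(x)I_r,\ \wt\vfi(x)I_r\bigr),\\
W^*(x-H)^{-2}W&\to-\diag\bigl(\vfi'(x)I_r,\ \wt\vfi'(x)I_r\bigr).
\end{aligned}
\end{equation}

The function $D$ need not be monotone in a middle gap, so we use its signed square root
\[
g=\sgn(\vfi)\sqrt{\max(D,0)} .
\]
It is positive on the initial part of the gap where $\vfi,\wt\vfi>0$, negative on the final part where $\vfi,\wt\vfi<0$, and zero in between. Any of these parts may be empty. We have $D'<0$ on the initial part and $D'>0$ on the final part. Thus $g$ is continuous and nonincreasing, and it decreases strictly wherever it is nonzero.

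\begin{Th}[Singular value phase transition]\label{th:svalues}
We have $\sigma_{k+q}(\wtX)\convas\rho_q$, where $\rho_q$ is defined by \eqref{eq:rho} with $g$ in place of $G$. If $\rho_q\in(b,a)$, then $D(\rho_q)=\tau_q^2$.
\end{Th}

\begin{proof}
Let $x\in(b,a)$, with $g(x)$ different from every $\pm1/\theta_i$. By \eqref{eq:resrect}, the limit of $T^{-1}-W^*(x-H)^{-1}W$ is, after a permutation of coordinates, the direct sum of the blocks
\[
\begin{bmatrix}-\vfi(x)&1/\theta_i\\1/\theta_i&-\wt\vfi(x)\end{bmatrix},\qquad1\le i\le r .
\]
The $i$-th block has determinant $D(x)-\theta_i^{-2}\ne0$. It has no negative eigenvalue if $g(x)<-1/\theta_i$, one if $|g(x)|<1/\theta_i$, and two if $g(x)>1/\theta_i$. In each case this is the number of points $\pm1/\theta_i$ below $g(x)$. Since $\nu(T^{-1})=r$, Lemma \ref{lem:count} gives
\[
N_{\wt H}(x)=k+\max\{p:\tau_p<g(x)\}
\]
for large $n$. This is \eqref{eq:count} with $g$ in place of $G$. Since $\tau_q\neq0$, it is still true that $\tau_q<g(x)$ exactly when $x<\rho_q$. Points $x$ outside $[b,a]$ are treated as in Theorem \ref{th:values}, using $|N_{\wt H}-N_H|\le2r$.
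\end{proof}

A \emph{singular pair} for $z$ is a pair of unit vectors with $\wtX\wt v=z\wt u$ and $\wtX^*\wt u=z\wt v$. We write $\alpha=U^*\wt u$ and $\beta=V^*\wt v$. Then $w=(\wt u,\wt v)$ is an eigenvector of $\wt H$ with $\|w\|^2=2$, $W^*w=(\alpha,\beta)$ and $y=(\Theta\beta,\Theta\alpha)$.

\begin{Th}[Informative singular vectors]\label{th:svectors}
Suppose that $\rho=\rho_q$ lies in $(b,a)$, and put $\theta=1/|\tau_q|$. For any singular pair for $\sigma_{k+q}(\wtX)$,
\[
\sum_{i:\,\theta_i=\theta}|\alpha_i|^2\convas\frac{-2\vfi(\rho)}{\theta^2D'(\rho)},
\qquad
\sum_{i:\,\theta_i=\theta}|\beta_i|^2\convas\frac{-2\wt\vfi(\rho)}{\theta^2D'(\rho)} .
\]
Moreover $\alpha_i,\beta_i\convas0$ when $\theta_i\ne\theta$, and $U^*\bigl(\vfi(\rho)U\Theta V^*\wt v-\wt u\bigr)\convas0$.
\end{Th}

\begin{proof}
Evaluate all functions at $\rho$. As in Theorem \ref{th:vectors}, \eqref{eq:vec} and \eqref{eq:resrect} give, up to errors $o(1)$,
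\[
\alpha=\vfi\,\Theta\beta,\qquad\beta=\wt\vfi\,\Theta\alpha,\qquad
2=-\vfi'\|\Theta\beta\|^2-\wt\vfi'\|\Theta\alpha\|^2 .
\]
The first relation is the last claim. Since $D=\theta^{-2}$, the first two show that $(1-\theta_i^2/\theta^2)\alpha_i$ and $(1-\theta_i^2/\theta^2)\beta_i$ tend to zero. They also show that $\wt\vfi\|\alpha\|^2$ and $\vfi\|\beta\|^2$ both equal $D\operatorname{Re}(\alpha^*\Theta\beta)+o(1)$. Multiplying the third relation by $\vfi$, and then by $\wt\vfi$, therefore yields
\[
2\vfi=-\theta^2D'\|\alpha\|^2+o(1),\qquad2\wt\vfi=-\theta^2D'\|\beta\|^2+o(1).
\]
Finally, $D'\ne0$ because $g(\rho)\ne0$.
\end{proof}

\begin{Th}[Uninformative singular vectors]\label{th:snull}
Almost surely the following holds, for any rank $r$. If the singular values of a sequence of singular pairs converge along a subsequence to a point $e$ with $J(e)=\infty$, then $\alpha\to0$ and $\beta\to0$ along that subsequence.

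In particular, this applies to $\sigma_{k+q}(\wtX)$ if $\rho_q$ is an end of the gap at which $D'$ is unbounded.
\end{Th}

\begin{proof}
We have $h^{\ev}\ge h/2$ and $\wt\mu\ge c\mu$. So \eqref{eq:smooth} and Lemma \ref{lem:isorect} give
\[
\limsup\bigl(\|\Theta\beta\|^2+c\|\Theta\alpha\|^2\bigr)\int\frac{d\mu(t)}{(e-t)^2+\varepsilon^2}\le8 .
\]
Letting $\varepsilon\downarrow0$ shows that $\beta\to0$, and that $\alpha\to0$ if $c>0$.

If $c=0$, then $\wt\mu=\delta_0$. Lemma \ref{lem:isorect}, with $f(t)=t^2$ on $[-b_1-1,b_1+1]$, gives $V^*X^*XV\to0$. Applying $V^*$ to $\wtX^*\wt u=z\wt v$, we obtain $\Theta\alpha=z\beta-(XV)^*\wt u\to0$.

For the last claim, let $e$ be a finite end of the gap with $J(e)<\infty$. By the Cauchy--Schwarz inequality and \eqref{eq:J}, we have $\vfi(x)^2\le-\vfi'(x)\le J(x)\le4J(e)$ for $x$ in the gap near $e$. Since $e>0$, it follows that $D'$ is bounded there.
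\end{proof}

\section{Noise models whose transforms change sign in a gap}\label{sec:models}

We close by comparing our statements with those of \cite{N}.

The eigenvalue theorem in \cite[Section 5.1]{N} compares $\theta_i$ with $1/G(b^+)$ and $1/G(a^-)$. If $G>0$ on the gap, its cases agree with \eqref{eq:rho}, and Theorem \ref{th:values} adds the critical values. In general one must compare $1/\theta_i$ with $G$, as the discussion in \cite[Section 4]{N} does. For example, let $\mu$ be uniform on $[-2,-1]\cup[1,2]$, with $r=1$ and $\theta_1>0$. Then $G$ decreases from $+\infty$ to $-\infty$ on $(-1,1)$ and vanishes at $0$. So $\lambda_{k+1}(\wtX)$ tends to a point of $(-1,0)$, whereas the condition $\theta_1>1/G(1^-)=0$, read literally, would give the limit $1$. In the eigenvector statements we use $G(a_0^-)=D(a_0^-)=0$, and we read ``$i\ne i_0$'' as ``$\theta_i\ne\theta_{i_0}$'', which is necessary when strengths are repeated.

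For singular values, suppose first that $g\ge0$ on the gap. Then for $1\le i\le r$, Theorem \ref{th:svalues} compares $\theta_i^{-2}$ with $D(b^+)$ and $D(a^-)$, and is the theorem of \cite[Section 5.2]{N} with the same reading of reciprocals. If $g$ takes negative values, its sign cannot be ignored. For example, let $c=1$ and let $\mu$ be uniform on $[1,2]\cup[3,4]$. Then $g=\vfi$ decreases from $+\infty$ to $-\infty$ on $(2,3)$. Every rank-one signal puts \emph{two} outliers in this gap, namely $\sigma_{k+1}(\wtX)$ and $\sigma_k(\wtX)$, and both are informative. The formula in \cite{N} would send the first to $3$.

The two singular vector theorems of \cite{N} follow from ours for any sign of $g$. The first assumes $D(a^-)<\theta_i^{-2}<D(b^+)$. This rules out $g(b^+)<0$, which would make $D$ increasing. Hence $g(a^-)<1/\theta_i<g(b^+)$, and Theorem \ref{th:svectors} applies. The second assumes $r=1$, $\theta_1^{-2}\notin(D(a^-),D(b^+))$ and $D'(b^+)=D'(a^-)=-\infty$. The condition at $a$ forces $g\ge0$ on the gap. So $\rho_1$ is an end of the gap, and Theorem \ref{th:snull} applies.

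Finally, \cite{N} ends by asking when the components that do not separate from the noise spectrum are uninformative, and \cite[Remark 2.5]{BN1} proposes an eigenvalue repulsion hypothesis to handle $r>1$. Suppose that $J=\infty$ on all of $\supp\mu$. This holds, for instance, when $\mu$ has a density that is continuous and positive inside each interval and decays like a square root at the edges. Theorems \ref{th:null} and \ref{th:snull} then show, by passing to convergent subsequences, that all components within $o(1)$ of the support are uniformly uninformative. No hypothesis on spacings is needed. Our argument gives no rate, and it does not decide what happens at points of the support where $J$ is finite.

\end{document}
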